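# Nearly Optimal One-Round Ballots for Submodular Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Tang introduced participatory budgeting with private monotone submodular utilities and bounded the distortion of three input formats. Their bounds grow with $1/(1-c)$, where $c$ is the curvature, and become infinite as soon as two projects are perfect substitutes.

We determine, up to logarithmic factors, the best distortion attainable by *any* randomized one-round mechanism. With $m$ projects, curvature at most $c\in[0,1]$, and ballots of $b$ bits, where $b$ ranges from logarithmic to polynomial in $m$, it is
$$\widetilde\Theta\Big(\sqrt{m/b}+\min\big\{\tfrac1{1-c},\,m^{1/5}\big\}\Big).$$
It is attained by an approval ballot on which voters sort the approved projects into groups of substitutes. If voters may evaluate only polynomially many bundles, the tight bound has $m^{1/4}$ in place of $m^{1/5}$, and no groups are needed. We also show that at $c=1$, deterministic mechanisms with polynomial-length ballots have distortion $\widetilde\Omega(m^{1/4})$. Randomization is therefore necessary to reach the optimum.

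## 1. Introduction

A city that runs a participatory budget has to decide what to ask its residents and how to turn their answers into a set of funded projects. Benadè et al. (2021) compare such designs by their *distortion*, the worst-case ratio between the optimal social welfare and the welfare obtained. Their analysis assumes additive utilities.

Yuan and Tang (2024) observed that projects often substitute for one another, and they replaced additivity by submodularity. They give bounds of $O(\sqrt m\log m/(1-c))$ for two ranking formats and $O(\log m/(1-c))$ for threshold approval votes. However, a resident who wants one playground and has no use for a second already has curvature $c=1$. The basic question raised by their model therefore remains: how much welfare can a ballot guarantee under arbitrary substitution, and what should that ballot look like?

### 1.1 Our Model and Contributions

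We keep the utility model of Yuan and Tang and optimize over the input format as well as the aggregation rule. There is one round of voting. All voters receive the same, possibly random, format and answer it sincerely. Project costs and the number of voters are arbitrary.

Our main result (Theorem 5) is that the optimal distortion of $b$-bit ballots is
$$\widetilde\Theta\Big(\sqrt{m/b}+\min\big\{\tfrac1{1-c},\,m^{1/5}\big\}\Big)$$
for every $c\in[0,1]$ and every $b$ between a large enough multiple of $\log m$ and any fixed polynomial in $m$. The notation $\widetilde\Theta$ hides powers of $\log m$.

Thus the factor $1/(1-c)$ is unavoidable for all such formats until it reaches about $m^{1/5}$, and beyond that point curvature no longer matters. For unrestricted submodular utilities, $\widetilde O(m^{3/5})$ bits give distortion $O(m^{1/5}\log^3m)$. This is fewer bits than a full ranking, yet no polynomial-length ballot improves on it by more than logarithmic factors.

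The best earlier guarantee that we know of at $c=1$ is $\widetilde O(\sqrt m)$. It follows by having each voter submit the approximation of her utility function constructed by Goemans et al. (2009). Polynomial-size approximations of submodular functions must lose a factor of $\widetilde\Omega(m^{1/3})$ on some bundle (Balcan and Harvey 2018). Our bound lies below this barrier.

Filling in the optimal ballot may require a voter to evaluate exponentially many bundles. Theorem 5 also determines the cost of avoiding this. With polynomially many value queries per voter, the same formula holds with $m^{1/4}$ in place of $m^{1/5}$. It is attained by a plain approval ballot based on marginal values, which combines two of the ideas studied by Yuan and Tang.

Finally, Yuan and Tang ask about deterministic solutions. Theorem 6 shows that every deterministic mechanism with $b$-bit ballots has distortion $\Omega(\min\{1/(1-c),\,m^{1/4}/\log(mb)\})$. We do not prove a matching deterministic upper bound.

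### 1.2 Additional Related Work

Mandal et al. (2019, 2020) introduced the tradeoff between ballot length and distortion. They showed that distortion $d$ takes $\widetilde\Theta(m/d^3)$ bits in single-winner voting with randomized elicitation. They also treated committees in which a voter values only her favorite member. Anshelevich et al. (2021) ask which other settings admit such tradeoffs. Groups of interacting projects appear in Jain et al. (2020), Fairstein et al. (2021) and Goyal et al. (2023), where they are part of the utility model. Here they are only a language in which to report an arbitrary submodular utility.

With equal costs, our problem is the combinatorial public projects problem of Papadimitriou et al. (2008), with normalized utilities and simultaneous communication. Dobzinski et al. (2014) study simultaneous communication for private goods and obtain an $\widetilde O(m^{1/3})$ approximation for subadditive bidders. Assadi and Khanna (2018) study coverage when the ground set is distributed among the players.

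Our upper bound uses several known devices: cost classes (Benadè et al. 2021), sampling of alternatives (Mandal et al. 2020), filtering against a random set (Balkanski and Singer 2018), and repeated removal of valuable bundles (Dobzinski et al. 2014). The aggregation rule is a form of stochastic greedy (Mirzasoleiman et al. 2015), analyzed in the spirit of Barbosa et al. (2015). The sources of the lower-bound techniques are credited where they are used.

## 2. Preliminaries: Submodular Functions and Curvature

Write $[k]=\{1,\dots,k\}$, $x(S)=\sum_{a\in S}x_a$ and $f(T\mid S)=f(S\cup T)-f(S)$. Logarithms have base two. Monotone submodular functions are always assumed to satisfy $f(\emptyset)=0$. Such a function has *curvature at most $c$* if $f(a\mid S)\ge(1-c)f(a)$ whenever $a\notin S$. We set $1/(1-c)=\infty$ for $c=1$.

Let $f$ be monotone submodular on $A$. For all $T,X\subseteq A$,
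$$f(T)\le f(X)+\sum_{a\in T}f(a\mid X).\tag{1}$$
Following Calinescu et al. (2007), define for $x\in[0,1]^A$
$$f^*(x)=\min_{X\subseteq A}\Big\{f(X)+\sum_{a\in A}x_af(a\mid X)\Big\}.$$
Call a set $I$ *$\theta$-independent* if $f(T)\ge\theta|T|$ for all $T\subseteq I$.

**Fact 1.** *If a random set $T$ satisfies $\Pr[a\in T]\le x_a$ for all $a$, then $\mathbb E f(T)\le f^*(x)$.*

**Fact 2.** *If $I$ is $\theta$-independent and $Y$ is a random set, then at most $2\,\mathbb Ef(Y)/\theta$ elements $a\in I$ satisfy $\mathbb Ef(a\mid Y)\le\theta/2$.*

Both facts follow by taking expectations in (1). For the second, the set $T$ of such elements satisfies $\theta|T|\le\mathbb Ef(Y)+\theta|T|/2$.

## 3. The Model

There are $n$ voters and a set $A$ of $m\ge2$ alternatives, each with a cost in $[0,1]$. A set is *feasible* if its total cost is at most $1$. Voter $i$ has a private monotone submodular utility $f_i$ with $f_i(A)=1$ and curvature at most $c$. The social welfare of $S$ is $\mathsf{sw}(S)=\sum_if_i(S)$, and $\mathsf{OPT}$ is its maximum over feasible sets.

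We first describe our input format and then define the class of all mechanisms with which it competes.

### 3.1 Grouped Approval Votes

Fix powers of two $d\ge2$ and $\ell\ge1$, and let $\rho=\max\{1,\ell/d\}$. A *grouped approval vote* consists of disjoint sets $Z,B_1,B_2,\dots$ of approved alternatives. The sets $B_j$ are groups of substitutes, and $Z$ is ungrouped. We identify the vote with the monotone concave function
$$g(x)=\min\Big\{\ell,\ x(Z)+\sum_j\min\{\rho,x(B_j)\}\Big\},\qquad x\in\mathbb R_{\ge0}^A.$$
Its restriction $g(S)=g(\mathbf 1_S)$ to sets is the rank function of a truncated partition matroid.

Let $f$ be monotone submodular and let $N\subseteq A$. The vote $g$ is *faithful for $(f,N)$* if it approves only members of $N$ and

- **(a)** $g(I)\ge|I|-\ell/4$ for every $1$-independent $I\subseteq N$ with $|I|\le\ell$;
- **(b)** $g(x)\le16d\,f^*(x)$ for every $x\in[0,1/d]^A$.

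Condition (a) says that the vote does not overlook a valuable bundle. Condition (b) limits how much it can overrate a lottery that selects each alternative with probability at most $1/d$. Requiring (b) only for such lotteries is what allows us to pass the $m^{1/3}$ barrier.

### 3.2 Marginal Approval on Random Slates

The format has one parameter, a power of two $d\ge2$. The organizer makes the following random choices and announces them.

1. **Scale.** Draw powers of two $k,\ell\in[1,m]$ and $\tau\in[1/(4m^2),1]$, uniformly and independently. Let $G$ be the set of alternatives of cost at most $1/k$.
2. **Draft.** Let $Q$ consist of $k$ independent uniform draws from $A$.
3. **Slates.** Form $R_1,\dots,R_k$ by placing each alternative on each slate independently with probability $p=1/(dk)$.

Voter $i$ uses the rescaled utility $h_i(S)=f_i(S\cap G)/\tau$, which also has curvature at most $c$. She finds the alternatives that add significantly to the draft:
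$$N_i=\{a:h_i(a\mid Q)>1/2\}.$$
If $|N_i|>m/d$, she approves nothing and we set $g_i=0$. Otherwise she chooses a faithful vote $g_i$ for $(h_i,N_i)$, by a fixed procedure that does not look at the slates. Lemma 1 gives conditions under which such a vote exists.

An *entry* of voter $i$ is a pair $(t,a)$ such that $a\in R_t$ and she approves $a$. She *answers* slate $t$ if she has at most $\beta=\lceil2m/d^2\rceil$ entries on slates $1,\dots,t$ together. Her ballot says which slates she answers and lists her entries on them, each with its group label, if any. This takes $O((1+m/d^2)\log m)$ bits.

### 3.3 Problem Formulation

A *$b$-bit mechanism* draws a random seed independently of the utilities. The seed determines a map from utility functions to ballots in $\{0,1\}^b$, which every voter applies. It also determines a map from ballot profiles to feasible sets. Both maps may depend on the costs and on $c$. The mechanism is *deterministic* if it has no seed.

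The distortion of a mechanism is the supremum of $\mathsf{OPT}/\mathbb E[\mathsf{sw}(\text{outcome})]$ over all $n$ and all utility profiles. Let $D(m,b,c)$ be the best distortion of a $b$-bit mechanism, for worst-case costs. Define $D_q(m,b,c)$ in the same way for mechanisms in which a voter computes her ballot from at most $q$ adaptively chosen values $f_i(S)$.

## 4. Distortion Analysis

Sections 4.1 and 4.2 prove the upper bounds. Sections 4.3–4.5 prove the matching lower bounds, and Section 4.6 treats deterministic mechanisms.

### 4.1 Grouped Approval Votes

**Lemma 1.** *Let $f$ be monotone submodular with $f(a)>1/2$ for all $a\in N$. A faithful vote for $(f,N)$ exists in each of the following cases:*

1. *$f$ has curvature at most $c$ and $d\ge1/(1-c)$;*
2. *$|N|\le d^3$;*
3. *$|N|\le d^4$.*

*In cases 1 and 2 the vote has no groups and can be found with polynomially many value queries.*

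*Proof:* When checking (b), we fix $x\in[0,1/d]^A$ and let $X$ attain the minimum in $f^*(x)$.

**Case 1.** Take $Z=N$, so that (a) is immediate. The curvature bound gives $f(X)\ge|X\cap N|/(2d)$, and $f(a\mid X)\ge1/(2d)$ for $a\in N\setminus X$. Hence $x(N)\le2df^*(x)$.

The choice $Z=N$ also works whenever $\ell<d$. If $f(X)\ge1/4$, then $\ell\le4df^*(x)$. Otherwise $f(a\mid X)\ge f(a)-f(X)>1/4$ on $N$, so $x(N)\le4f^*(x)$. In the other two cases we may therefore assume $\ell\ge d$, and so $\rho=\ell/d$.

**Case 2.** For $j=1,\dots,4d^2$, let the layer $Z_j$ be an inclusion-maximal $\frac12$-independent subset of $N\setminus(Z_1\cup\dots\cup Z_{j-1})$. Approve $Z=\bigcup_jZ_j$. Testing $\frac12$-independence amounts to minimizing the submodular function $\delta(T)=f(T)-|T|/2$, which takes polynomially many queries (Schrijver 2000). The layers can thus be built greedily.

For (a), choose a layer with $|Z_j|\le d/4\le\ell/4$, and put $I'=I\setminus Z$. By maximality, each $a\in I'$ lies in a set $T_a\subseteq Z_j\cup\{a\}$ with $\delta(T_a)<0$. Form the union $T$ of these sets one at a time. Each new set meets the previous union inside $Z_j$, where $\delta\ge0$. Submodularity therefore gives $\delta(T)\le0$. Thus
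$$|I'|\le f(T)\le(|Z_j|+|I'|)/2,$$
and $|I'|\le\ell/4$.

For (b), Fact 2 shows that each layer has at most $4f(X)$ elements with $f(a\mid X)\le1/4$. Hence
$$x(Z)\le\frac{16d^2f(X)}d+4\sum_ax_af(a\mid X)\le16df^*(x).$$

**Case 3.** Start with $Z=N$. As long as there is a set $X'\subseteq A$ with $f(X')\le\rho/2$ for which
$$C=\{a\in Z:f(a\mid X')\le1/(4d)\}$$
has more than $8d^2f(X')$ elements, record $(X',C)$ and delete $C$ from $Z$. Denote the recorded pairs by $(X_j,C_j)$. The sets $C_j$ are disjoint, so $\sum_jf(X_j)\le d^2/8$.

Select each index $j$ independently with probability $\pi=\min\{1,\ell/d^2\}$, and let $Y$ be the union of the selected sets $X_j$. Then $\mathbb Ef(Y)\le\ell/8$. The vote consists of the final set $Z$ and the groups
$$B_j=\{a\in C_j:\mathbb Ef(a\mid Y)>1/2\}.$$

For (a), Fact 2 shows that at most $2\mathbb Ef(Y)\le\ell/4$ members of $I$ are unapproved. It also gives $|I\cap C_j|\le2f(X_j)\le\rho$. Every approved member of $I$ therefore counts fully in $g(I)$.

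For (b), we have $g(x)\le\min\{\ell,x(Z)\}+s$, where $s=\min\{\ell,\sum_j\min\{\rho,x(B_j)\}\}$. If $f(X)>\rho/2$, then $\ell\le2df^*(x)$. Otherwise the stopping condition gives
$$x(Z)\le\frac{8d^2f(X)}d+4d\sum_ax_af(a\mid X)\le8df^*(x).$$
It remains to prove $s\le4df^*(x)$.

If $\pi=1$, all groups are empty and $s=0$. So assume $\ell<d^2$, which gives $\pi=\rho/d$. Choose a vector $0\le y\le x$, supported on the groups, with $y(B_j)\le\rho$ for all $j$ and $y(A)=s$. For each selected $j$, independently pick at most one member of $B_j$, choosing $a$ with probability $y_a/\rho$. Let $T$ be the set of picked elements. Then $\Pr[a\in T]=y_a/d$, and different groups contribute independently.

Each picked element has marginal value at most $1/(4d)$ with respect to $Y$. Hence $\mathbb Ef(T\mid Y)\le s/(4d^2)\le1/4$. For every $a$ we have
$$f(a\mid Y)\le f(T\mid Y)+f(a\mid T).$$
Every grouped alternative therefore satisfies $\mathbb Ef(a\mid T)\ge1/4$. Let $T_{<j}$ be the part of $T$ in the groups before $B_j$. By Fact 1, independence and submodularity,
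$$f^*(x)\ge\mathbb Ef(T)=\sum_j\sum_{a\in B_j}\frac{y_a}d\,\mathbb Ef(a\mid T_{<j})\ge\sum_a\frac{y_a}d\,\mathbb Ef(a\mid T)\ge\frac s{4d}.\qquad\Box$$

### 4.2 Marginal Approval on Random Slates

Assume $d\ge\min\{1/(1-c),m^{1/5}\}$. Then case 1 or case 3 of Lemma 1 applies whenever $|N_i|\le m/d$, so the format is well defined. The organizer tosses a fair coin to choose between two rules.

- **Rule A:** Start with $U_0=\emptyset$. For $t=1,\dots,k$, give each $a\in R_t$ the score
$$\mathsf{sc}_t(a)=\sum_{i\text{ answers slate }t}g_i(a\mid U_{t-1}).$$
Add a highest-scoring alternative $u_t$ to obtain $U_t$, breaking ties in a fixed order. Fund $U\cap G$, where $U=U_k$.
- **Rule B:** Fund $Q\cap G$.

If $R_t$ is empty, $u_t$ is a dummy whose score and marginal values are zero. Both outcomes are feasible. A voter who answers slate $t$ also answers all earlier slates, so the scores can be computed from the ballots in polynomial time.

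In the next two lemmas, the scale and the draft are fixed, and expectations are over the slates. Define the random vector
$$x_a=\sum_{t=1}^k\Pr[u_t=a\mid R_1,\dots,R_{t-1}].$$
It satisfies $x_a\le kp=1/d$.

**Lemma 2.** *For every voter $i$, $\mathbb Eh_i^*(x)\le2\,\mathbb Eh_i(U)$ and $\mathbb Eg_i(U)\le64d\,\mathbb Eh_i(U)$.*

*Proof:* Conditioning on the earlier slates and using submodularity,
$$\mathbb Eh_i(U)=\sum_t\mathbb Eh_i(u_t\mid U_{t-1})\ge\mathbb E\sum_ax_ah_i(a\mid U).$$
Taking $X=U$ in the definition of $h_i^*$ proves the first claim.

For the second we use a decoupled sequence (see de la Peña and Giné 1999). With fresh randomness for each $t$, draw $u'_t$ from the conditional law of $u_t$ given $R_1,\dots,R_{t-1}$. Let $U'_t=\{u'_1,\dots,u'_t\}$ and $U'=U'_k$. By (1) and submodularity,
$$g_i(U)\le g_i(U')+\sum_tg_i(u_t\mid U'_{t-1}).$$
Given the earlier slates and the earlier copies, $u_t$ and $u'_t$ have the same law. The last sum therefore has expectation $\mathbb Eg_i(U')$. Given all the slates, the expectation of $\mathbf 1_{U'}$ is at most $x$. Jensen's inequality and (b) now give
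$$\mathbb Eg_i(U)\le2\,\mathbb Eg_i(U')\le2\,\mathbb Eg_i(x)\le32d\,\mathbb Eh_i^*(x)\le64d\,\mathbb Eh_i(U).\qquad\Box$$

**Lemma 3.** *Let $|O|\le k$. For each voter $i$, let $S_i\subseteq O$ be $1$-independent for $h_i$. Then $\sum_ig_i(S_i)\le388d\sum_i\mathbb Eh_i(U)$.*

*Proof:* Since $g_i$ is a matroid rank function, there is $I_i\subseteq S_i$ with $|I_i|=g_i(I_i)=g_i(S_i)$. Let $\gamma_t=\mathbb E\,\mathsf{sc}_t(u_t)$. Then $\sum_t\gamma_t\le\sum_i\mathbb Eg_i(U)$.

Fix $t$ and $a\in O$. If $a$ is on slate $t$ and loses, another alternative has at least its score. Deleting $a$ from $R_t$ can only enlarge the set of voters who answer that slate, so it lowers no other score. Consequently
$$\mathbb E\big[\mathsf{sc}_t(a)\mathbf 1\{u_t\ne a\}\mid a\in R_t\big]\le\mathbb E[\mathsf{sc}_t(u_t)\mid a\notin R_t]\le\frac{\gamma_t}{1-p}\le2\gamma_t.\tag{2}$$

A voter fails to answer slate $t$ only if she has at least $\beta$ entries other than $(t,a)$. Given $a\in R_t$, their expected number is at most $(m/d)kp\le\beta/2$. She therefore fails with conditional probability at most $1/2$. The marginal values of $g_i$ lie in $[0,1]$, and $U_{t-1}$ is independent of $R_t$. So the left side of (2) is at least
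$$\sum_{i:\,a\in I_i}\Big(\mathbb Eg_i(a\mid U_{t-1})-\frac12-\frac{\Pr[u_t=a]}p\Big).$$

By (1), $\sum_{a\in I_i}g_i(a\mid U_{t-1})\ge|I_i|-g_i(U)$. Summing (2) over $a\in O$ and averaging over $t$, we obtain
$$\sum_i\Big(\frac{|I_i|}2-\mathbb Eg_i(U)-d\,\mathbb E\,x(I_i)\Big)\le2\sum_t\gamma_t\le2\sum_i\mathbb Eg_i(U).$$
Fact 1, applied to a random subset of $I_i$ with marginals $x$, gives $x(I_i)\le h_i^*(x)$. Lemma 2 now yields $\frac12\sum_i|I_i|\le(3\cdot64+2)\,d\sum_i\mathbb Eh_i(U)$. $\Box$

The next lemma shows that Rule B compensates for what the draft filters out.

**Lemma 4.** *Fix a scale with $\ell\le k$, and let $S_i$ be $1$-independent for $h_i$ with $|S_i|=\ell$. Taking expectations over the draft,*
$$\mathbb Eg_i(S_i)\ge\tfrac34\ell-3d\,\mathbb Eh_i(Q).$$

*Proof:* Fact 2 gives $|S_i\setminus N_i|\le2h_i(Q)$. By (a),
$$g_i(S_i)\ge\tfrac34\ell-2h_i(Q)-\ell\cdot\mathbf 1\{|N_i|>m/d\}.$$
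Revealing the $k$ draws one at a time shows that
$$\mathbb Eh_i(Q)\ge\frac km\,\mathbb E\sum_ah_i(a\mid Q)\ge\frac k{2m}\,\mathbb E|N_i|.$$
Markov's inequality gives $\ell\Pr[|N_i|>m/d]\le2d\,\mathbb Eh_i(Q)$. Finally, $2+2d\le3d$. $\Box$

**Theorem 1.** *Let $d\ge2$ be a power of two with $d\ge\min\{1/(1-c),m^{1/5}\}$. The mechanism above uses $O((1+m/d^2)\log m)$ bits per voter and has distortion $O(d\log^3m)$. If $d\ge\min\{1/(1-c),m^{1/4}\}$, its ballots need no groups and can be computed with polynomially many value queries.*

*Proof:* The last claim follows from cases 1 and 2 of Lemma 1. For the distortion, fix an optimal set $S^*$ and an ordering of it. Let $v_i(a)$ be the marginal value to voter $i$ of $a\in S^*$ with respect to its predecessors. Then $\sum_{i,a}v_i(a)=\mathsf{OPT}$, and $f_i(T)\ge v_i(T)$ for all $T\subseteq S^*$. The best single alternative has welfare at least $n/m$. The pairs with $v_i(a)<1/(2m^2)$ therefore contribute at most $\mathsf{OPT}/2$.

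Put $a\in S^*$ in class $k$ if $k$ is the largest power of two not exceeding $\min\{m,1/\mathrm{cost}(a)\}$. Either $2k>m$, or every member of class $k$ costs more than $1/(2k)$. So the class splits into two parts of size at most $k$.

Fix such a part $O$ and values $\tau,\ell$. At scale $(k,\ell,\tau)$, the set $\{a\in O:\tau\le v_i(a)<2\tau\}$ is $1$-independent for $h_i$. Let $V(O,\tau,\ell)$ contain the voters for whom its size lies in $[\ell,2\ell)$. There are no such voters unless $\ell\le k$. We have
$$\mathsf{OPT}/2\le\sum_{O,\tau,\ell}4\tau\ell\,|V(O,\tau,\ell)|.\tag{3}$$
For $i\in V(O,\tau,\ell)$, let $S_i$ consist of $\ell$ members of this set. For the other voters let $S_i=\emptyset$. Lemmas 3 and 4 give
$$\tfrac34\tau\ell\,|V(O,\tau,\ell)|\le388d\;\mathbb E\big[\mathsf{sw}(U\cap G)+\mathsf{sw}(Q\cap G)\mid k,\ell,\tau\big].$$
There are $O(\log^3m)$ equally likely scales, and each occurs at most twice in (3). The theorem follows. $\Box$

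### 4.3 Short Ballots

In all our lower bounds, every alternative costs $1/k$ for some integer $k$. Alternatives not used by a construction are worthless to everyone. We may assume that $m$ is large. For randomized mechanisms we use a random profile whose optimum is always large, and we bound the expected welfare for each fixed seed. Averaging then gives a single bad profile.

**Theorem 2.** *$D(m,b,c)=\Omega(\sqrt{m/b})$ for every $c\in[0,1]$.*

*Proof:* We may assume $b\le m$. Let $w=\lfloor\sqrt{m/b}\rfloor$ and $k=wb$. Arrange $kw\le m$ alternatives in $k$ rows of length $w$, and let $S$ contain one uniform alternative from each row. A single voter has utility $|T\cap S|/k$, so $\mathsf{OPT}=1$.

Every fixed feasible $T$ satisfies $\mathbb E\,2^{|T\cap S|}\le e^{k/w}=e^b$. For a fixed seed there are at most $2^b$ possible outcomes. By Jensen's inequality, the chosen outcome has $\mathbb E|T\cap S|\le\log(2^be^b)\le3b$. Its expected welfare is at most $3/w$. $\Box$

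### 4.4 Voters with Few Value Queries

The remaining lower bounds share one construction. There is a set $\Omega$ of *slots*, the alternatives are the pairs in $\Omega\times[k]$, and there are $k$ voters. Voter $i$ has a *coloring* $z_i:\Omega\to[k]$ and a *slot function* $\phi_i$. A slot function is monotone submodular on $\Omega$, has singleton values at most $1$, and satisfies $\phi_i(\Omega)=K$ for a common number $K>0$.

For a set $T$ of alternatives, let $T^i=\{s:(s,z_i(s))\in T\}$. The utility of voter $i$ is
$$c\,\phi_i(T^i)+(1-c)|T^i|.$$
This function has curvature at most $c$. Its normalizing constant $cK+(1-c)|\Omega|$ is the same for all voters, so we omit it.

The colorings are *tied on* a set $H\subseteq\Omega$. This means that each slot of $H$ receives one uniform color shared by all voters, and all other colors are uniform and independent. Any single $z_i$ is uniform whatever $H$ is.

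Funding a set $S\subseteq H$ of at most $k$ slots in their shared colors gives voter $i$ utility at least $\phi_i(S)$. In the other direction, let $\Lambda$ be the largest number of voters who agree on the color of a slot outside $H$. Since $\Pr[\Lambda\ge j]\le m/j!$, we have $\mathbb E\Lambda=O(\log m)$. For feasible $T$, the set $T^H=T^i\cap H$ does not depend on $i$, and $\sum_i|T^i\setminus H|\le k\Lambda$. Hence the average utility of $T$ is at most
$$\frac1k\sum_i\phi_i(T^H)+\Lambda+(1-c)k.\tag{4}$$

We first combine this construction with the hidden low-rank set of Goemans et al. (2009) and Svitkina and Fleischer (2011).

**Theorem 3.** *For every ballot length $b$ and every $q\ge1$,*
$$D_q(m,b,c)=\Omega\big(\min\{1/(1-c),\ m^{1/4}/\log(mq)\}\big).$$

*Proof:* Let $k=\lfloor m^{1/4}\rfloor$, and let $\Omega$ have $k$ rows of $k^2$ slots. Let $P^*$ contain a uniform $k$-subset of each row, and let $S$ contain one further uniform slot from each row. Tie the colorings on $H=P^*\cup S$. Choose an integer $\lambda=O(\log(mq))$ with $\lambda!\ge k^2q$. Give every voter the matroid rank function
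$$\phi(X)=\min\{k,\ |X|,\ |X\setminus P^*|+\lambda\}.$$
Here $K=\phi(S)=k$.

Compare this profile with the one that has the same colorings and the slot function $\phi_0(X)=\min\{k,|X|\}$. In the latter, the queries of voter $i$ depend only on $z_i$, so they are independent of $P^*$. If $\phi(X)\ne\phi_0(X)$, then more than $\lambda$ of the first $\min\{k,|X|\}$ slots of $X$ lie in $P^*$. For fixed $X$, this has probability at most $\binom k\lambda k^{-\lambda}\le1/\lambda!$. The two profiles therefore give the same outcome with probability at least $1-1/k$.

The outcome under $\phi_0$ depends only on the colorings. Given $H$ and the colorings, each slot of $H$ lies in $S$ with probability $1/(k+1)$. So $\mathbb E|T^H\cap S|$ is at most $1$ under $\phi_0$, and at most $2$ under $\phi$. Since $\phi(T^H)\le\lambda+|T^H\cap S|$, the expectation of (4) is $O(\log(mq))+(1-c)k$. The optimal average utility is at least $k$. $\Box$

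### 4.5 Arbitrary Ballots

With unlimited queries, a voter in the last construction could find $P^*$ and report it. We prevent this by hiding $P^*$ among many other sets of low value. The hiding argument follows Dobzinski et al. (2014) and Assadi and Khanna (2018).

From now on let $L=bk^4$ and $\lambda=\lceil10\log L\rceil$. Fix a family of subsets of $\Omega$, called *patterns*. Each voter's slot function will be determined by a list of $L$ patterns. Draw a uniform pattern $P^*$, a possibly random set $H\supseteq P^*$, and colorings tied on $H$. We compare two experiments.

- In the *null experiment*, all lists consist of fresh independent uniform patterns.
- In the *planted experiment*, one independently chosen uniform position of each list is overwritten by $P^*$.

In both experiments, each list on its own is a sequence of independent uniform patterns. Let $M_i$ be the ballot of voter $i$, with the seed fixed.

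**Lemma 5.** *The laws of $(P^*,H,z_1,\dots,z_k,M_1,\dots,M_k)$ in the two experiments have total variation distance at most $1/k$.*

*Proof:* Fix a coloring $z$. Let $M$ be the ballot produced by $z$ and a uniform list $(P_1,\dots,P_L)$, and let $j^*$ be an independent uniform index. Since the patterns are independent, the mutual information satisfies
$$I(M;P_{j^*})\le\frac1L\sum_jI(M;P_j)\le\frac bL=k^{-4}.$$
Let $\mu_z$ be the law of $M$, and let $\mu_{z,P}$ be its law given $P_{j^*}=P$. By Pinsker's and Jensen's inequalities, the distance between them is at most $k^{-2}$ on average over $P$.

Given $P^*$, $H$ and the colorings, the ballots are independent in both experiments. Their laws are $\mu_{z_i}$ in the null experiment and $\mu_{z_i,P^*}$ in the planted one. Each $z_i$ is independent of $P^*$, so summing over the $k$ voters proves the claim. $\Box$

The next lemma makes all patterns on a list nearly worthless. It adapts the matroid construction of Balcan and Harvey (2018), with a general submodular function in place of cardinality. Write $P_J=\bigcup_{j\in J}P_j$.

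**Lemma 6.** *Let $\Phi$ be monotone submodular on $\Omega$ with singleton values at most $1$, and let $0<K\le k$. Suppose that*
$$\sum_{j\in J}\Phi(P_j)-\Phi(P_J)\le\lambda|J|\quad\text{whenever }|J|\le2k.\tag{5}$$
*Then there is a monotone submodular $\phi\le\min\{K,\Phi\}$ such that $\phi(P_j)\le2\lambda$ for all $j$, and*
$$\phi(X)\ge\min\Big\{K,\ \min_{|J|\le k}\big(\lambda|J|+\Phi(X\mid P_J)\big)\Big\}\quad\text{for all }X.\tag{6}$$

*Proof:* Define
$$\Gamma(X,J)=\Phi(X\cup P_J)+\sum_{j\in J}\big(2\lambda-\Phi(P_j)\big),\qquad\phi(X)=\min\Big\{K,\min_{|J|\le k}\Gamma(X,J)\Big\}.$$
The function $\phi$ is monotone. The choices $J=\emptyset$ and $J=\{j\}$ give the upper bounds. Condition (5) gives (6), and hence $\phi(\emptyset)=0$. It also gives $\Gamma(X,J)\ge\lambda|J|\ge K$ for $k<|J|\le2k$. Thus $\phi(X)\le\Gamma(X,J)$ for all $|J|\le2k$.

To prove submodularity, consider sets $X$ and $X'$. If either has value $K$, the required inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain their minima. Since $\Phi$ is monotone and submodular,
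$$\phi(X)+\phi(X')\ge\Gamma(X\cup X',J\cup J')+\Gamma(X\cap X',J\cap J')\ge\phi(X\cup X')+\phi(X\cap X').\qquad\Box$$

In both of our applications, the slots are divided into *cells*, which form a grid with at most $2k$ rows and exactly $k^2$ columns. A uniform pattern uses one independent uniform cell in each row. A cell used by $u\ge1$ of the patterns indexed by $J$ accounts for $u-1$ *repeats* of $J$. A list is *spread* if every $J$ with $|J|\le2k$ has at most $\lambda|J|$ repeats.

For $|J|=j\le2k$, reveal the at most $2kj$ cell choices in turn. Each is a repeat with conditional probability at most $2/k$. A union bound gives
$$\Pr[\text{a list is not spread}]\le\sum_{j=1}^{2k}L^j\binom{2kj}{\lambda j}\Big(\frac2k\Big)^{\lambda j}\le\sum_{j\ge1}\big(L\,(4e/\lambda)^\lambda\big)^j\le k^{-3}.\tag{7}$$

We also need a function within each cell for which a single slot outside a pattern adds noticeable value to that pattern.

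**Lemma 7.** *Suppose $2\le\lambda\le k\le L$. Let $E_1,\dots,E_L$ be $k$-subsets of $[2k]$ such that no $\lambda$ of them have $\lambda$ common elements. There is a monotone submodular $\psi:2^{[2k]}\to[0,1]$ with $\psi(e\mid E_j)\ge\lambda^{-3}$ for all $j$ and all $e\notin E_j$.*

*Proof:* Let $\nu(X)=\min\{\lambda,|\{j:X\subseteq E_j\}|\}$, and define
$$\lambda^3\psi(X)=\lambda-\nu(X)+\lambda\sum_{s=0}^{|X|-1}\max\{\lambda-s,0\}.$$
The right side vanishes at $\emptyset$ and is at most $\lambda+\lambda^2(\lambda+1)/2\le\lambda^3$. For $e\notin X$,
$$\lambda^3\psi(e\mid X)=\big(\nu(X)-\nu(X\cup\{e\})\big)+\lambda\max\{\lambda-|X|,0\}.$$
The first term lies in $[0,\lambda]$, so $\psi$ is monotone. If $|X|<\lambda$, adding another element to $X$ lowers the second term by $\lambda$, so the marginal value cannot rise. If $|X|\ge\lambda$, the right side equals $|\{j:X\subseteq E_j,\ e\notin E_j\}|$. This count does not increase with $X$, and it is at least $1$ when $X=E_j$. $\Box$

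**Theorem 4.** *For every $b\ge1$,*
$$D(m,b,c)=\Omega\big(\min\{1/(1-c),\,m^{1/5}\}/\log^4(mb)\big).$$

*Proof:* Let $k=\lfloor(m/2)^{1/5}\rfloor$, so that $\lambda=\Theta(\log(mb))$. We may assume $\lambda\le k/2$, since otherwise the claim is trivial. Let $\Omega$ have $k$ rows and $k^2$ columns of cells, each cell being a copy of $[2k]$. The construction uses $2k^5\le m$ alternatives.

A pattern consists of one cell in each row and a $k$-subset of the slots of each of these cells. Draw $P^*$, let $S$ contain one further uniform slot from each of its cells, and put $H=P^*\cup S$. Set $K=k/(2\lambda^3)$.

Call a list *good* if it is spread and, in each row, its $L$ subsets of $[2k]$ satisfy the hypothesis of Lemma 7. The latter condition fails with probability at most $k(2k)^\lambda L^\lambda2^{-\lambda^2}\le k^{-3}$. By (7), a list is good with probability at least $1-2k^{-3}$. A list that is not good is assigned the slot function $\min\{K,|X|\}$.

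For a good list, place in each cell the function that Lemma 7 provides for its row, and let $\Phi$ be the sum over all cells. A cell used by $u\ge1$ patterns contributes at most $u-1$ to the left side of (5). So (5) holds, and we take $\phi$ from Lemma 6.

We claim that $\phi(S)=K$ whenever $P^*$ is on the list. Let $j^*$ be its position and let $|J|\le k$. Since the list is spread, at most $\lambda(|J|+1)$ cells of $P^*$ are used by patterns indexed by $J\setminus\{j^*\}$. In each other cell of $P^*$, the part of $P_J$ lies inside $P^*$, so the slot of $S$ has marginal value at least $\lambda^{-3}$. Therefore
$$\lambda|J|+\Phi(S\mid P_J)\ge\lambda|J|+\frac{k-\lambda(|J|+1)}{\lambda^3}\ge K,$$
and (6) proves the claim. Any pattern on a good list can play the role of $P^*$ in this argument. Hence $\phi(\Omega)=K$ for every good list, and $\phi$ is a slot function.

The hard distribution is the planted experiment, in which the optimal average utility is always at least $K$. Let $T$ be the outcome. In the null experiment, the ballots and colorings are independent of $S$ given $H$. Each slot of $H$ then lies in $S$ with conditional probability $1/(k+1)$, so $\mathbb E|T^H\cap S|\le1$. By Lemma 5, this expectation is at most $2$ in the planted experiment.

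In the planted experiment, a voter with a good list has $\phi_i(T^H)\le2\lambda+|T^H\cap S|$. The other lists contribute at most $2Kk^{-3}\le1$ to the expected average. The expectation of (4) is therefore $O(\lambda)+(1-c)k$. Dividing $K$ by this quantity proves the theorem. $\Box$

The bounds now combine into the main result.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for every fixed $C\ge C_0$. For all $c\in[0,1]$, $C_0\log m\le b\le m^C$ and $m^{C_0}\le q\le m^C$,*
$$D(m,b,c)=\widetilde\Theta\Big(\sqrt{m/b}+\min\big\{\tfrac1{1-c},m^{1/5}\big\}\Big),$$
$$D_q(m,b,c)=\widetilde\Theta\Big(\sqrt{m/b}+\min\big\{\tfrac1{1-c},m^{1/4}\big\}\Big).$$

*Proof:* For the upper bounds, apply Theorem 1 with the smallest admissible $d$ that exceeds a large constant times $\sqrt{m\log m/b}$. The ballots then fit in $b$ bits. The lower bounds follow from Theorems 2, 3 and 4, together with $D_q\ge D$. $\Box$

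**Remark.** The hard profiles have few voters. Since all voters receive the same format, replicating each of them equally often gives the same bounds for arbitrarily large electorates.

### 4.6 Deterministic Mechanisms

Against a deterministic rule, the low-value set can be chosen after the outcome is known. This lets us shrink each cell to a single slot, which saves a factor of order $k$ in the number of alternatives. The difficulty is to change the utilities without changing any ballot. The proof is a fooling argument of the kind that Dobzinski et al. (2014) use for matching.

**Theorem 6.** *There are costs for which every deterministic $b$-bit mechanism has distortion*
$$\Omega\big(\min\{1/(1-c),\ m^{1/4}/\log(mb)\}\big).$$

*Proof:* Let $k=\lfloor(m/2)^{1/4}\rfloor$ and $K=k/4$. Let $\Omega$ have $2k$ rows of $k^2$ slots, each slot forming its own cell. A pattern has one slot in each row. For a spread list, take $\phi$ from Lemma 6 with $\Phi(X)=|X|$. For any other list take $\min\{K,|X|\}$.

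**Step 1: most extensions of a half-pattern are valuable.** Fix a spread list and a set $X$ of $k$ slots in distinct rows. Extend $X$ to a uniform pattern $P$. By (6), $\phi(P)<K$ requires a set $J$ with $|J|<k/(4\lambda)$ such that $P_J$ contains at least $3k/4$ of the $k$ new slots. There are at most $(L+1)^{k/(4\lambda)}\le2^k$ such index sets. Each new slot independently lies in $P_J$ with probability at most $1/k$. For large $k$, it follows that
$$\Pr[\phi(P)<K]\le2^k\cdot2^k\cdot k^{-3k/4}<2^{-4k}.\tag{8}$$
In particular $\phi(\Omega)=K$, so $\phi$ is a slot function.

**Step 2: safe patterns.** Fix a coloring $z$ and a ballot $M$. Let $\mathcal C$ be the set of slot functions that come from spread lists and, together with $z$, produce $M$. Call a pattern $P$ *safe* for $(z,M)$ if it has a $k$-subset $X$ such that no $\phi\in\mathcal C$ satisfies both $\phi(X)\le2\lambda$ and $\phi(P)=K$. Fix one such witness $X(P)$ for each safe pattern.

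Call a safe pattern $P$ *typical* if at least a $2^{-4k}$ fraction of the patterns containing $X(P)$ are safe with the same witness. We need two observations.

- Safe patterns that are not typical form at most a $\binom{2k}k2^{-4k}\le4^{-k}$ fraction of all patterns. This follows by summing over witnesses, since each pattern has $\binom{2k}k$ subsets of size $k$.
- A typical safe pattern $P$ lies on no spread list that produces $M$. The function of such a list would satisfy $\phi(X(P))\le2\lambda$. It would then have value below $K$ on every safe pattern with witness $X(P)$, contradicting (8).

**Step 3: the bad profile.** Run the two experiments with $H=P^*$. Consider the event that $H$ is safe and typical for some $(z_i,M_i)$. By the second observation and (7), it has probability at most $k^{-2}$ in the planted experiment. By Lemma 5, it has probability at most $2/k$ in the null experiment.

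In the null experiment, $H$ is independent of each single pair $(z_i,M_i)$. By the first observation, it is safe and not typical for some voter with probability at most $k4^{-k}$. Since also $\mathbb E\Lambda=O(\log m)$, there is a realization in which $\Lambda=O(\log m)$ and $H$ is safe for no voter.

Let $T$ be the outcome on these ballots, and extend $T^H$ to a $k$-subset $X$ of $H$. Because $H$ is not safe, each voter has a slot function that produces her ballot and satisfies $\phi_i(X)\le2\lambda$ and $\phi_i(H)=K$. On this profile the outcome is still $T$. By (4), its average utility is $O(\log(mb))+(1-c)k$. By subadditivity, funding one of $X$ and $H\setminus X$ in the shared colors gives average utility at least $K/2=k/8$. $\Box$

## 5. Conclusion

We have determined, up to logarithmic factors, how the optimal distortion of randomized one-round submodular participatory budgeting depends on curvature and on ballot length, from logarithmic to polynomial. For arbitrary submodular utilities and sufficiently long ballots in this range, the exponent is $1/5$. It becomes $1/4$ when voters make polynomially many value queries. Approval ballots attain both bounds, with groups of substitutes in the first case and without them in the second.

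The optimal deterministic exponent remains open, and Theorem 6 shows that it is at least $1/4$. We have not optimized the logarithmic factors, and we have not considered strategic voting or complementary projects.
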